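# Graph Laplacians on Manifolds with Rough Boundary: A Sharp Threshold for the Neumann Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph Laplacian built from samples of a manifold with boundary is generally taken to approximate a Neumann Laplacian, with the normalization affecting only a density weight. This is known for smooth and Lipschitz boundaries. In this paper we determine how much regularity is really needed. For each of the standard Gaussian graph Laplacians we find an explicit critical Hölder exponent. Above it, eigenvalues and eigenvectors converge to the Neumann ones on every domain. Below it, there is a domain with uniform density on which every eigenvalue tends to zero, for every sequence of bandwidths tending to zero. For the random walk and symmetric Laplacians with parameter $\alpha\in[0,1]$ in dimension $d$, the critical exponent is
$$\gamma^*=\frac{(d-1)\alpha^2}{(d-1)\alpha^2+1+\alpha}.$$
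Thus diffusion maps ($\alpha=1$) can fail below the exponent $(d-1)/(d+1)$. In contrast, the plain random walk Laplacian converges whenever the boundary is continuous. We also show that doubly stochastic normalization removes the threshold, and that regularized least squares is unaffected by it.

## 1 Introduction

Laplacian eigenmaps (Belkin and Niyogi, 2003), diffusion maps (Coifman and Lafon, 2006) and spectral clustering all use the first eigenvectors of a graph Laplacian. They are justified by the convergence of this matrix to a differential operator on the set that carries the data.

Zhou and Belkin (2011) pointed out that constraints on the data give this set a boundary, and that a thin layer along the boundary has a global effect. They showed that at a smooth boundary the graph Laplacian is dominated by a normal derivative. From this they argued that eigenvectors and regularized solutions should satisfy the Neumann condition, for every value of the normalization parameter $\alpha$. Later work confirmed this picture for regular boundaries. The support of a data distribution, however, need not be regular. The Neumann problem makes sense on any open set, and it has a discrete spectrum as soon as the boundary is locally the graph of a continuous function. Does a graph Laplacian find this spectrum?

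We show that the answer depends on the normalization, even for the uniform density, where all normalizations have the same formal limit. Each Laplacian has a critical Hölder exponent $\gamma^*$. It converges on every $C^{0,\gamma}$ domain if $\gamma>\gamma^*$. If $\gamma<\gamma^*$, there is a $C^{0,\gamma}$ domain on which its spectrum collapses to zero, so that an embedding by any fixed number of eigenvectors loses the whole interior. The most common cases are as follows.

| Critical exponent $\gamma^*$ | $\alpha=0$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|
| random walk or symmetric | $0$ | $\frac{d-1}{d+5}$ | $\frac{d-1}{d+1}$ |
| unnormalized | $\frac{d-1}{d+1}$ | $\frac{d-1}{d+5}$ | $0$ |

The exponent comes from the way thin and thick parts of the domain interact. Consider a spike that fills a fraction $\rho$ of each kernel neighborhood. Where it approaches a thick part, the tail of the kernel raises the degree of its points to some value $q>\rho$. After normalization, the edges along the spike have total weight $\rho^2q^{-2\alpha}$, and the edges to the thick part have total weight $\rho q^{1-\alpha}$. At $q=\rho^{1/(1+\alpha)}$ both equal $\rho^{2/(1+\alpha)}$. The rest of the spike has stationary mass $\rho^{2-2\alpha}$, which is much larger when $\alpha>0$. The normalization has therefore created a bottleneck that the domain does not have. Our main estimate shows that no geometry produces a worse one.

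### 1.1 Problem Setting

Let $M$ be a smooth submanifold of $\mathbb R^N$ of dimension $d\ge2$, for instance $\mathbb R^d$. Let $\Omega\subset M$ be open and connected, with compact closure in $M$. The points $X_1,X_2,\dots$ are drawn i.i.d. from a measure $\mu$ on $\Omega$ whose density $p$ is continuous and positive on $\overline\Omega$. We write $\mu_n$ for the empirical measure. The bandwidth $t=t_n\to0$ is deterministic, and $\varepsilon=\sqrt t$.

We say that $\partial\Omega$ is *continuous* if it is covered by finitely many smooth charts of $M$, in each of which $\Omega=\{x_d<g(x')\}$ with $g$ continuous. It is $C^{0,\gamma}$ if the functions $g$ are Hölder with exponent $\gamma\in(0,1]$. In that case we put
$$\sigma=(d-1)(1/\gamma-1).$$
A ball of radius $\varepsilon$ centered in such a domain has mass at least of order $\varepsilon^{d+\sigma}$.

The kernel and the degree function are
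$$K(x,y)=(\pi t)^{-d/2}e^{-|x-y|^2/t},\qquad D(x)=\int K(x,y)\,d\mu_n(y).$$
For $\alpha\in[0,1]$, let $a=D^{-\alpha}$ and $\nu=a\mu_n$. The normalized weights and degrees are
$$W_{ij}=\frac1n\,a(X_i)K(X_i,X_j)a(X_j),\qquad h(x)=a(x)\int K(x,y)\,d\nu(y).$$
With $H=\operatorname{diag}(h(X_i))$, the three graph Laplacians are
$$L^u_\alpha=H-W,\qquad L^r_\alpha=I-H^{-1}W,\qquad L^s_\alpha=I-H^{-1/2}WH^{-1/2}.$$
The last two are conjugate, and we identify their eigenvectors through $H^{1/2}$.

We also consider the doubly stochastic Laplacian $L^{ds}=I-W$. Here $a$ is instead the unique positive function for which $h\equiv1$ (Sinkhorn, 1964). In formulas for its limit we set $\alpha=1/2$.

Define the edge measure $\Pi(dx,dy)=K(x,y)\nu(dx)\nu(dy)$ and the energy
$$E_n(u)=\frac2t\iint(u(x)-u(y))^2\,d\Pi .$$
For each Laplacian $L$, the eigenvalues $\lambda_{n,1}\le\lambda_{n,2}\le\cdots$ of $\frac4tL$ are the min-max values of $E_n$ with respect to $\|u\|_n^2=\int u^2d\omega_n$. The table gives the measure $\omega_n$ and three exponents used throughout.

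| $L$ | $\omega_n$ | $\beta$ | $s$ | $\kappa=1+s-\beta$ |
|---|---|---|---|---|
| $L^r_\alpha,\ L^s_\alpha$ | $h\mu_n$ | $2-2\alpha$ | $\frac{1-\alpha}{1+\alpha}$ | $\frac{2\alpha^2}{1+\alpha}$ |
| $L^u_\alpha$ | $\mu_n$ | $1$ | $\frac{1-\alpha}{1+\alpha}$ | $\frac{1-\alpha}{1+\alpha}$ |
| $L^{ds}$ | $\mu_n$ | $1$ | $0$ | $0$ |

The critical exponent is
$$\gamma^*=\frac{\kappa(d-1)}{\kappa(d-1)+2},\qquad\text{so that}\qquad \gamma>\gamma^*\iff\kappa\sigma<2. \tag{1}$$

The expected limit is given by
$$\mathcal E(u)=\int_\Omega|\nabla u|^2p^{2-2\alpha}\,dx\quad\text{on }H^1(\Omega),\qquad \|u\|^2=\int_\Omega u^2p^\beta\,dx .$$
This is the weak form of $-p^{-\beta}\operatorname{div}(p^{2-2\alpha}\nabla u)$ with the Neumann condition. We call its eigenvalues $0=\lambda_1<\lambda_2\le\cdots$.

For functions $u_n$ on the samples, we write $u_n\to u$ if $\|u_n-f\|_n\to\|u-f\|$ for every $f\in C^\infty(\mathbb R^N)$. We say that $L$ *converges to the Neumann Laplacian* if, almost surely and for every $k$:

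- $\lambda_{n,k}\to\lambda_k$;
- every subsequence of unit eigenvectors for $\lambda_{n,k}$ has a further subsequence that converges to a unit eigenfunction for $\lambda_k$.

Pointwise limits in the interior are given by Hein, Audibert and von Luxburg (2007). Pointwise limits at singular points are studied by Belkin et al. (2012) and by Pal and Tewodrose (2025). For smooth boundaries, weak or spectral convergence is proved for various constructions by Singer and Wu (2017), Lu (2019), Vaughn, Berry and Antil (2019), and Peoples and Harlim (2021). The doubly stochastic Laplacian is analyzed in smooth settings by Marshall and Coifman (2019), Wormell and Reich (2020), and Cheng and Landa (2022).

The closest result to ours is that of García Trillos and Slepčev (2018), who prove spectral convergence for $\alpha=0$ on Lipschitz domains. Bungert and Slepčev (2025) treat intersecting smooth manifolds. Alonso Ruiz and Baudoin (2023) and Divol (2026) work on metric spaces under volume doubling and a Poincaré inequality. Hölder domains need not be doubling, and the threshold for the random walk Laplacian comes from this failure. To our knowledge, neither the threshold nor convergence on general Hölder or continuous domains was known.

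Section 2 collects the estimates that need no boundary regularity. Section 3 contains the main result, Theorem 3, on convergence above the threshold. Section 4 shows that the threshold is sharp. Section 5 discusses the choice of normalization, regularization, and boundaries that are not graphs.

## 2 Technical Preliminaries

In this section we assume $n\varepsilon^d/\log n\to\infty$. All statements hold almost surely for large $n$, on an event that does not depend on the functions involved. Positive constants $c,C$ do not depend on $n$, and $\asymp$ means equality up to such constants.

We use three facts about the sample. They follow from the Chernoff bound and the Borel–Cantelli lemma.

**(S1)** Let $\mathcal A_n$ be a deterministic family of at most $n^2$ sets with $n\min_{A\in\mathcal A_n}\mu(A)/\log n\to\infty$. Then $\mu_n(A)/\mu(A)\to1$ uniformly over $\mathcal A_n$.

**(S2)** We have $\mu_n(B(x,\varepsilon))\le C\varepsilon^d$ for all $x\in\mathbb R^N$. Summing over shells gives
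$$\int_{|y-x|\ge r}K(x,y)\,d\mu_n(y)\le C(1+r/\varepsilon)^Ne^{-r^2/t}\qquad(r\ge0). \tag{2}$$
The same holds for any measure with this bound on balls.

**(S3)** Fix an exhaustion of $\Omega$ by smooth domains $U\Subset\Omega$. For each $U$ there are maps $T:U\to U\cap\{X_1,\dots,X_n\}$ such that, uniformly,
$$|T(x)-x|=o(\varepsilon),\qquad \mu(T^{-1}X_i)=(1+o(1))/n\quad\text{for }X_i\in U.$$

To obtain (S3), partition $U$ into cells of size $\delta_n\varepsilon$, where $\delta_n\to0$ slowly enough for (S1) to apply. Then divide each cell equally among its sample points. This construction is that of Calder and García Trillos (2022).

It follows from (S3) that if $x_n\in\Omega$ and $x_n\to x\in\Omega$, then the rescaled measures $\varepsilon^{-d}\mu_n(x_n+\varepsilon\,\cdot)$ converge vaguely to $p(x)$ times Lebesgue measure on $T_xM$. We call this the *blow-up* at $x$. By (2), Gaussian integrals pass to this limit.

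**Lemma 1.** *For each normalization, $a\ge c$ and $\nu(B(x,\varepsilon))\le C\varepsilon^d$ for all $x$. Moreover, $a\to p^{-\alpha}$ and $h\to p^{1-2\alpha}$ uniformly on compact subsets of $\Omega$. If $a=D^{-\alpha}$, and $A$ is a set of diameter $O(\varepsilon)$ with $\mu_n(A)\asymp\rho\varepsilon^d$ for some $\rho>0$, then*
$$a\le C\rho^{-\alpha}\ \text{ on }A,\qquad \nu(A)\le C\varepsilon^d\rho^{1-\alpha}. \tag{3}$$

**Proof.** Let $a=D^{-\alpha}$. By (2), $D\le C$, so $a\ge c$. On $A$ we have $D\ge c\rho$. This gives (3), and the bound on balls follows because $\alpha\le1$. The blow-up gives $D(x_n)\to p(x)$, and then the limit of $h$.

In the doubly stochastic case, a ball $B$ of radius $\varepsilon$ satisfies
$$c\,\varepsilon^{-d}\nu(B)^2\le\Pi(B\times B)\le\mu_n(B).$$
Hence $\nu(B)\le C\varepsilon^d$, and $1/a=\int K\,d\nu\le C$. In turn, $1/a\ge cD$.

The functions $1/a(x_n+\varepsilon\,\cdot)$ are uniformly Lipschitz. Along a subsequence, $\sqrt{p(x)}\,a(x_n+\varepsilon\,\cdot)$ therefore converges to a Lipschitz function $\bar a$ on $T_xM$ that is bounded away from $0$ and $\infty$. By the blow-up,
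$$\bar a\cdot(G*\bar a)=1,\qquad G(z)=\pi^{-d/2}e^{-|z|^2}.$$
This implies $\inf\bar a\ge1/\sup\bar a$. Some limit $\bar a_\infty$ of translates of $\bar a$ takes the value $\sup\bar a$ at $0$ and solves the same equation. Thus $(G*\bar a_\infty)(0)\le\inf\bar a$, which forces $\bar a_\infty\equiv\inf\bar a$. Hence $\bar a$ is constant, and so $\bar a\equiv1$. ∎

The next lemma is a local form of the variational convergence of García Trillos and Slepčev (2018). The smoothing in its proof is that of Burago, Ivanov and Kurylev (2014).

**Lemma 2.** *Suppose that $\partial\Omega$ has volume zero.*

*(a) For $f\in C^\infty(\mathbb R^N)$, we have $E_n(f)\to\mathcal E(f)$ and $\|f\|_n\to\|f\|$.*

*(b) Suppose that $E_n(u_n)+\|u_n\|_n^2$ is bounded along a subsequence. Then there are a further subsequence and $u\in H^1(\Omega)$ such that $\mathcal E(u)\le\liminf E_n(u_n)$ and*
$$\int\chi\,(u_n-f)^2d\omega_n\to\int\chi\,(u-f)^2p^\beta dx\qquad\text{for all }\chi\in C_c(\Omega),\ f\in C^\infty(\mathbb R^N).$$

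**Proof.** (a) By Lemma 1 and the blow-up,
$$\frac2t\,a(x)\int(f(y)-f(x))^2K(x,y)\,d\nu(y)\to|\nabla f(x)|^2p(x)^{1-2\alpha}$$
uniformly on compact sets. So both limits hold when the variable $x$ is restricted to a member $U$ of the exhaustion.

Lemma 1 also gives $\int(1+|x-y|^2/t)K(x,y)\,d\nu(y)\le C$ and $\mu_n\le C\nu$. The remaining contributions are therefore at most $C_f\,\nu(\Omega\setminus U)$. Covering by balls of radius $\varepsilon$ shows that
$$\limsup\nu(\Omega\setminus U)\le C\operatorname{vol}(\overline\Omega\setminus U),$$
and this tends to zero as $U\uparrow\Omega$.

(b) Take $U\Subset U'$ in the exhaustion, and let $v=u_n\circ T$ on $U'$. These functions are bounded in $L^2(U')$. For fixed $R\ge1$, put
$$e_R(x)=\frac2t\int_{|y-x|<R\varepsilon}K(x,y)(v(y)-v(x))^2dy .$$
By (S3) and Lemma 1,
$$\int_Ue_R\,p^{2-2\alpha}\le(1+o(1))E_n(u_n).$$

Let $\tilde v(x)$ be the average of $v$ with weight $(K(x,y)-(\pi t)^{-d/2}e^{-R^2})_+\,dy$, and let $Z(x)$ be the total weight. Uniformly on $U$, we have $Z\to Z_R$ and $|\nabla Z|=o(1/\varepsilon)$. The constant $Z_R$ tends to $1$ as $R\to\infty$. For a unit tangent vector $\xi$,
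$$Z\,\partial_\xi\tilde v(x)=\frac2t\int_{|y-x|<R\varepsilon}\xi\cdot(y-x)\,K(x,y)(v(y)-v(x))\,dy-(\tilde v(x)-v(x))\,\partial_\xi Z .$$
The Cauchy–Schwarz inequality gives
$$|\tilde v-v|^2\le Cte_R,\qquad|\nabla\tilde v|^2\le(Z_R^{-2}+o(1))\,e_R .$$

By Rellich's theorem, a subsequence of $v$ converges in $L^2(U)$ to a function $u$. For every $R$ it satisfies
$$\int_U|\nabla u|^2p^{2-2\alpha}\le Z_R^{-2}\liminf E_n(u_n).$$
The limits for different $U$ agree, because $u\mu$ is the vague limit of $u_n\mu_n$. Take a diagonal subsequence, and let $R\to\infty$ and $U\uparrow\Omega$. The last assertion follows from (S3) and the limit of $h$. With $f=0$, it also shows that $u\in L^2(\Omega)$. ∎

We also need two classical facts. If $\partial\Omega$ is continuous, then it has volume zero, restrictions of smooth functions are dense in $H^1(\Omega)$, and $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$ (Edmunds and Evans, 1987, Section V.4). The discrete Hardy inequality states that
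$$\sum_{j\ge1}\Big(\sum_{i\ge j}z_i\Big)^2\le4\sum_{i\ge1}i^2z_i^2\qquad(z_i\ge0) \tag{4}$$
(Hardy, Littlewood and Pólya, 1952, Theorem 331).

## 3 Analysis of Graph Laplacians Near a Rough Boundary

For a continuous boundary and $0<r\le1$, choose $m(r)\in(0,r]$ so that all the boundary functions satisfy
$$|x'-y'|\le m(r)\implies|g(x')-g(y')|\le r/2 .$$
For a $C^{0,\gamma}$ boundary we take $m(r)=c\,r^{1/\gamma}$.

**Theorem 3.** *Suppose that one of the following holds.*

*(a) $L$ is any of $L^r_\alpha$, $L^s_\alpha$, $L^u_\alpha$ with $\alpha\in[0,1]$, or $L^{ds}$. The boundary is $C^{0,\gamma}$ with $\gamma>\gamma^*$, and $n\varepsilon^{d+\sigma}/\log n\to\infty$.*

*(b) $L$ is $L^r_0$ or $L^s_0$. The boundary is continuous, and $n\varepsilon\,m(\varepsilon)^{d-1}/\log n\to\infty$.*

*Then $L$ converges to the Neumann Laplacian.*

**Proof.** In view of Lemma 2, the issue is whether functions of bounded energy can concentrate at the boundary. In Steps 1 to 4 we rule this out by proving the following statement. There is a constant $C$ such that, for every $\delta>0$, some $\chi\in C_c(\Omega)$ with $0\le\chi\le1$ satisfies
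$$\|u\|_n^2\le\delta E_n(u)+C\int\chi\,u^2d\omega_n\qquad\text{for all large }n\text{ and all }u. \tag{5}$$
Step 5 deduces the theorem.

We write $u_A$ for the $\mu_n$-mean of $u$ over $A$, and
$$e(A)=\iint_{A\times\Omega}(u(x)-u(y))^2d\Pi,\qquad\text{so that } e(\Omega)=\tfrac t2E_n(u).$$

**Step 1: A local Poincaré inequality.** Let $A\subset\Omega$ be any set of diameter $O(\varepsilon)$, with $\rho=\mu_n(A)/\varepsilon^d>0$. We claim that for every $\eta>0$,
$$\int_A(u-u_A)^2d\mu_n\le C_\eta\,\rho^{-s-\eta}\,e(A). \tag{6}$$
This step uses nothing about the boundary. If $\alpha=0$, then $s=1$, and (6) holds even with $\eta=0$, since $K\ge c\varepsilon^{-d}$ on $A\times A$.

In general, put $\Lambda=\log(2+1/\rho)$. In this step, $\gtrsim$ and $\approx$ denote relations that hold up to a factor $Ce^{C\sqrt\Lambda}$. Since $\rho\le C$, such a factor is at most $C_\eta\rho^{-\eta}$.

Fix $x_0\in A$ and let $B=B(x_0,C_1\varepsilon\sqrt\Lambda)$. For $x\in A$, both $\int K(x,\cdot)\,d\mu_n$ and $\int K(x,\cdot)\,d\nu$ are at least $c\rho$. By (2) and Lemma 1, at least half of each integral comes from $B$ if $C_1$ is large. For $x\in A$ and $y\in B$,
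$$\Big|\log\frac{K(x,y)}{K(x_0,y)}\Big|\le\frac{|x-x_0|\,(|x-y|+|x_0-y|)}{t}\le C\sqrt\Lambda .$$
Thus $K(x,y)\approx K(x_0,y)$ on $A\times B$. It follows that $a\approx a(x_0)$ on $A$, for every normalization. Consequently,
$$e(A)\gtrsim\int_B a(x_0)K(x_0,y)\int_A(u(x)-u(y))^2d\mu_n(x)\,d\nu(y)\ \ge\ \frac{h(x_0)}2\int_A(u-u_A)^2d\mu_n .$$

For $L^{ds}$ we have $h=1$ and $s=0$, so (6) follows. For $a=D^{-\alpha}$ there are two lower bounds,
$$h(x_0)\ge c\,D(x_0)^{1-\alpha},\qquad h(x_0)\gtrsim\rho\,D(x_0)^{-2\alpha}.$$
The first uses $a(y)\ge c$ in the integral defining $h$. The second restricts that integral to $y\in A$. Take their geometric mean with weights $\frac{2\alpha}{1+\alpha}$ and $\frac{1-\alpha}{1+\alpha}$. The unknown degree cancels, leaving $h(x_0)\gtrsim\rho^{s}$. This proves (6).

**Step 2: Columns of cells.** Cover $\partial\Omega$ by finitely many open coordinate boxes. Choose each box compactly inside its chart, with the graph of $g$ staying away from its top and bottom. Cover the base of each box by a grid of cubes $P\subset\mathbb R^{d-1}$ of side $\varepsilon$. Put $z_P=\sup_Pg$, and divide the column over $P$ into cells
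$$Q_j=\Omega\cap\big(P\times(z_P-j\varepsilon,\ z_P-(j-1)\varepsilon]\big),\qquad j=1,2,\dots,$$
until the bottom of the box is reached. Let $\rho_j\varepsilon^d$ be the coordinate volume of $Q_j$. Since $\Omega$ lies below a graph,
$$\rho_1\le\rho_2\le\dots\le1 .$$

Let $j\varepsilon\le1$. Within distance $m(j\varepsilon)$ of a maximum point of $g$ on $\overline P$, we have $g\ge z_P-j\varepsilon/2$. Over that part of $P$, the lower half of the $j$-th cube lies in $\Omega$. Hence
$$\rho_j\ge c\min\{1,\ m(j\varepsilon)/\varepsilon\}^{d-1},\qquad\text{and in case (a),}\quad\rho_j\ge c\,(j\varepsilon)^\sigma . \tag{7}$$

The part of $\Omega$ outside the boxes is compact. Cover it, with bounded overlap, by balls of radius $\varepsilon$ in $\Omega$, and regard these as cells with $\rho=1$. We write $\rho_Q$ for the number attached to a cell $Q$.

Every ball of radius $\varepsilon$ meets a bounded number of cells. By (7) with $j=1$, the assumption on $n$, and (S1), all cells satisfy
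$$\mu_n(Q)\asymp\rho_Q\,\varepsilon^d .$$

**Step 3: Bounding the mass.** We claim that
$$\|u\|_n^2\le C\sum_Q\rho_Q^{\beta-1}\int_Qu^2d\mu_n+CtE_n(u). \tag{8}$$
This is immediate if $\omega_n=\mu_n$. Otherwise,
$$\|u\|_n^2\le\sum_{Q,Q'}\iint_{Q\times Q'}u(x)^2d\Pi,$$
and we charge each edge to its heavier end. In the terms with $\rho_{Q'}>\rho_Q$, use $u(x)^2\le2u(y)^2+2(u(x)-u(y))^2$ and the symmetry of $\Pi$. This gives
$$\|u\|_n^2\le3\sum_Q\int_Qu(x)^2a(x)\Big[\sum_{Q':\,\rho_{Q'}\le\rho_Q}\int_{Q'}K(x,y)\,d\nu(y)\Big]d\mu_n(x)+CtE_n(u).$$
By (3), each cell in the bracket has $\nu(Q')\le C\varepsilon^d\rho_Q^{1-\alpha}$. The bracket is therefore at most $C\rho_Q^{1-\alpha}$. Also $a\le C\rho_Q^{-\alpha}$ on $Q$. Since $\beta-1=1-2\alpha$, we obtain (8).

**Step 4: Summing down a column.** In case (a), (1) allows us to fix $\eta>0$ with
$$\theta=2-\sigma(\kappa+\eta)>0 .$$
In case (b) we have $\kappa=0$, and we take $\eta=0$ and $\theta=2$. Fix a small $\ell>0$ and let $J=\lceil\ell/\varepsilon\rceil$. The constants below do not depend on $\ell$. In both cases, by (7),
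$$j^2\rho_j^{-\kappa-\eta}\le C\ell^\theta/t\qquad(j\le2J).$$

In one column, write $u_j=u_{Q_j}$ and $e_j=e(Q_j\cup Q_{j+1})$. Apply (6) to $Q_j\cup Q_{j+1}$. Since $\rho_j\le\rho_{j+1}$, this gives
$$\int_{Q_j}(u-u_j)^2d\mu_n+\varepsilon^d\rho_j(u_j-u_{j+1})^2\le C\rho_j^{-s-\eta}e_j .$$
Multiply by $j^2\rho_j^{\beta-1}$ and recall that $\kappa=1+s-\beta$. For $j\le2J$ we get
$$\rho_j^{\beta-1}\int_{Q_j}(u-u_j)^2d\mu_n+\varepsilon^dj^2\rho_j^\beta(u_j-u_{j+1})^2\le C\ell^\theta\,\frac{e_j}{t}. \tag{9}$$

Let $j\le J<I\le2J$. Because $\beta\ge0$ and $\rho_i$ is nondecreasing,
$$\rho_j^{\beta/2}|u_j|\le|u_I|+\sum_{i=j}^{2J}\rho_i^{\beta/2}|u_i-u_{i+1}| .$$
Square this, sum over $j\le J$ using (4), and average over $I$:
$$\sum_{j\le J}\rho_j^\beta u_j^2\le2\sum_{J<I\le2J}u_I^2+8\sum_{i\le2J}i^2\rho_i^\beta(u_i-u_{i+1})^2 .$$

By the uniform continuity of $g$, for large $n$ all cells with index greater than $J$ have $\rho=1$. They also lie in a compact subset of $\Omega$ that depends only on $\ell$. Combining the last inequality with (9),
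$$\sum_{j\le J}\rho_j^{\beta-1}\int_{Q_j}u^2d\mu_n\le\frac{C\ell^\theta}t\sum_{j\le2J}e_j+C\sum_{J<I\le2J}\int_{Q_I}u^2d\mu_n .$$

Choose $\chi$ equal to $1$ on this compact set and on the interior cells. There $\mu_n\le C\omega_n$ for large $n$, by Lemma 1. Summing over all columns and using (8), we find
$$\|u\|_n^2\le C(\ell^\theta+t)E_n(u)+C\int\chi\,u^2d\omega_n .$$
Taking $\ell$ small proves (5).

**Step 5: Eigenvalues and eigenvectors.** We use Lemma 2(a) and the density of smooth functions in $L^2$. Together they show that $u_n\to u$ holds exactly when $\limsup\|u_n-f\|_n$ tends to zero as the smooth function $f$ tends to $u$ in $L^2$. In particular, this convergence preserves linear combinations and inner products.

Suppose that $E_n(u_n)+\|u_n\|_n^2$ is bounded, and take the subsequence and the limit $u$ given by Lemma 2(b). Apply (5) to $u_n-f$. Letting $n\to\infty$ and then $\delta\to0$ gives
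$$\limsup\|u_n-f\|_n^2\le C\|u-f\|^2 .$$
Hence $u_n\to u$ along the subsequence, and $\mathcal E(u)\le\liminf E_n(u_n)$.

Approximate the first $k$ Neumann eigenfunctions in $H^1(\Omega)$ by smooth functions. Lemma 2(a) and the min-max principle give $\limsup\lambda_{n,k}\le\lambda_k$.

Conversely, let $u_{n,1},\dots,u_{n,k}$ be orthonormal eigenvectors for the first $k$ eigenvalues. Every subsequence has a further subsequence along which they converge to orthonormal functions $\phi_1,\dots,\phi_k$. Every unit vector $\phi$ in their span satisfies $\mathcal E(\phi)\le\liminf\lambda_{n,k}$. Thus $\lambda_k\le\liminf\lambda_{n,k}$, and the eigenvalues converge.

Finally, $\mathcal E(\phi_i)\le\lambda_i$ for each $i$. By induction, $\phi_i$ minimizes the Rayleigh quotient on the orthogonal complement of $\phi_1,\dots,\phi_{i-1}$. It is therefore an eigenfunction for $\lambda_i$. ∎

The assumption on $n$ asks only that the thinnest possible cell contain many more than $\log n$ points. For a Lipschitz boundary, $\sigma=0$, and it is the usual connectivity condition.

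## 4 Examples Below the Threshold

We now build a domain on which the two lower bounds for $h$ in Step 1 are attained together. It is a box with a sequence of steep conical pits in its top face. A thin spike stands in the middle of each pit.

Fix $0<\gamma<1$, and put
$$\ell_j=2^{-j},\qquad w_j=\ell_j^{1/\gamma},\qquad b_j=j^2 .$$
Choose $j_0\ge2$ so that $b_j\le\ell_j/w_j$ for all $j\ge j_0$. For $x'\in\mathbb R^{d-1}$, define
$$g_j(x')=\min\Big\{0,\ \max\Big(b_j|x'|-\ell_j,\ -\frac{\ell_j}{w_j}|x'|\Big)\Big\},\qquad g(x')=\sum_{j\ge j_0}g_j\big(x'-(4\ell_j,0,\dots,0)\big),$$
and let
$$\Omega_\gamma=\{x\in\mathbb R^d:\ x'\in(-3,3)^{d-1},\ -1<x_d<g(x')\}.$$
The $j$-th pit has depth $\ell_j$ and slope $b_j$, and it is at distance at least $\ell_j$ from the others. Its spike has height $\ell_j$ and radius at most $w_j$.

We have
$$|g_j(x')-g_j(y')|\le\ell_j\min(1,|x'-y'|/w_j)\le|x'-y'|^\gamma .$$
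The terms of $g$ have disjoint supports, so $\partial\Omega_\gamma$ is $C^{0,\gamma}$. In particular, the Neumann spectrum is discrete and $\lambda_2>0$.

**Theorem 4.** *Let $\mu$ be uniform on $\Omega_\gamma$. Let $L$ be $L^r_\alpha$, $L^s_\alpha$ or $L^u_\alpha$ with $\alpha\in[0,1]$, and suppose that $\gamma<\gamma^*$. Then for every sequence $t_n\to0$, almost surely $\lambda_{n,k}\to0$ for every $k$.*

**Proof.** Fix $k$. By the min-max principle, it suffices to find $k$ disjoint sets $S$, depending on $n$, each of which satisfies
$$\frac{E_n(1_S)}{\|1_S\|_n^2}=\frac4t\cdot\frac{\Pi(S\times S^c)}{\omega_n(S)}\to0 . \tag{10}$$
We take the upper parts of $k$ consecutive spikes. The argument is the same for each, so we drop the index $j$. Let $z=x_d+\ell$ be the height above the bottom of the pit, and let $\Omega_0$ be the box with all the pits removed.

Since $\kappa\sigma>2$, we can fix $\delta>0$ with $\kappa(\sigma-\delta)>2$. Steps 1 to 3 treat those $n$ for which $n\ge\varepsilon^{-(d+\sigma-\delta/2)}$. Step 4 treats the others. In this proof, $\lesssim$ allows a factor $\varepsilon^{-o(1)}$.

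**Step 1: The cut.** Choose the spikes so that
$$\rho:=(w/\varepsilon)^{d-1}\asymp\varepsilon^{\sigma-\delta}.$$
Then $w=o(\varepsilon)$, $\ell\asymp\varepsilon^{1-\gamma\delta/(d-1)}$ and $b\asymp\log^2(1/\varepsilon)$. Moreover, $n\rho\varepsilon^d\ge n^c$. So Section 2 applies, and (S1) applies to sets of volume at least $c\rho\varepsilon^d$.

A point of the spike at height $z$ is at distance $z/\sqrt{1+b^2}+O(w)$ from $\Omega_0$. Define $q$, $r_0$ and $z_0$ by
$$q=\rho^{1/(1+\alpha)}=e^{-r_0^2/t},\qquad z_0=r_0\sqrt{1+b^2}.$$
Then $r_0\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$ and $bw\ll z_0\ll\ell$. Let $S$ be the part of the spike above height $z_0$. Let $\Sigma$ be the part with $|z-z_0|\le\varepsilon\log(1/\varepsilon)$. We have
$$\mu_n(S)\asymp\rho\,\varepsilon^{d-1}\ell,\qquad\mu_n(\Sigma)\lesssim\rho\,\varepsilon^d .$$

**Step 2: The edges across the cut.** Let $y\in\overline{\Omega_0}$ be within distance $\ell/4$ of the pit. Moving $y$ by $2\varepsilon$ away from the axis and by $2\varepsilon$ downward gives the center of a ball of radius $\varepsilon$ inside $\Omega_0$. By (S1), applied to grid cubes, every such ball has empirical mass at least $c\varepsilon^d$. Hence $D(y)\ge c$.

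Put $D_0(x)=\int_{\Omega_0}K(x,y)\,d\mu_n(y)$. The distance to $\Omega_0$ is at least $r_0-o(\varepsilon)$ on $S$. On $\Sigma$ it equals $r_0+o(\varepsilon)$, because $b\gg\log(1/\varepsilon)$. By (2) and the balls just described,
$$D_0\lesssim q\ \text{ on }S,\qquad D\ge D_0\gtrsim q\ \text{ on }\Sigma .$$

Since $\nu(\Omega_\gamma)\le C$, the edges longer than $\varepsilon\log(1/\varepsilon)$ have total weight smaller than any power of $\varepsilon$. A shorter edge leaving $S$ either has both ends in $\Sigma$ or ends in $\Omega_0$.

The edges of the first kind have total weight at most
$$C\varepsilon^{-d}\nu(\Sigma)^2\lesssim\varepsilon^d\rho^2q^{-2\alpha}=\varepsilon^d\rho^{1+s}.$$
Those of the second kind have total weight at most
$$C\int_SD^{-\alpha}D_0\,d\mu_n\le C\int_SD_0^{1-\alpha}d\mu_n\lesssim\varepsilon^{d-1}\ell\,\rho\,q^{1-\alpha}=\varepsilon^{d-1}\ell\,\rho^{1+s}.$$
Therefore $\Pi(S\times S^c)\lesssim\varepsilon^{d-1}\ell\,\rho^{1+s}$.

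**Step 3: The mass above the cut.** We claim that
$$\omega_n(S)\ge c\,\varepsilon^{d-1}\ell\,\rho^\beta .$$
For $\omega_n=\mu_n$ this was noted in Step 1. Otherwise, divide the spike between heights $\ell/4$ and $3\ell/4$ into slices of height $\varepsilon$. Each has empirical mass of order $\rho\varepsilon^d$.

Consider a slice $Q$ between heights $\ell/3$ and $2\ell/3$. Every point of $\Omega_\gamma$ outside the slices is at distance at least $c\ell/b\ge\varepsilon^{1-c}$ from $Q$. Hence $D\le C\rho$ on $Q$, and
$$\Pi(Q\times Q)\ge c\,\varepsilon^d\rho^{2-2\alpha}.$$
There are of order $\ell/\varepsilon$ such slices, which proves the claim.

The quotient in (10) is therefore at most
$$\varepsilon^{-2-o(1)}\rho^{1+s-\beta}=\varepsilon^{\kappa(\sigma-\delta)-2-o(1)}\to0 .$$

**Step 4: Small bandwidths.** Suppose now that $n<\varepsilon^{-(d+\sigma-\delta/2)}$. Choose the spikes with $n\ell^{d+\sigma}\asymp\log^2n$, so that $b\asymp\log^2n$. A spike and its upper half both have volume of order $\ell^{d+\sigma}$. By (S1), the spike contains $O(\log^2n)$ sample points, and at least one of them lies above height $\ell/2$.

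Between heights $\ell/4$ and $\ell/2$, the spike therefore has an empty stretch of length at least $c\ell/\log^2n$. Let $S$ be the set of sample points of the spike above this stretch. Its distance to all other sample points is at least $c\ell/\log^2n\ge\varepsilon^{1-c}$.

At the sample points, $c/(n\varepsilon^d)\le D\le\varepsilon^{-d}$. So $a$ and $\omega_n(S)$ lie between two fixed powers of $\varepsilon$. The quotient in (10) is then at most $\varepsilon^{-C}\exp(-\varepsilon^{-2c})$, which tends to zero. ∎

Step 4 does not use $\gamma<\gamma^*$. It therefore also shows that, for these Laplacians, the exponent $d+\sigma$ in Theorem 3(a) cannot be lowered.

The collapse in Steps 1 to 3 has a different cause, since it persists however large $n$ is relative to $1/t$. By Lemma 2(b), the first $k$ eigenvectors then become constant on every compact subset of $\Omega_\gamma$, in the mean square sense. All of their variation is at the boundary.

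## 5 Discussions and Implications

### 5.1 Choice of Normalization

Von Luxburg, Belkin and Bousquet (2008) showed that small degrees can spoil the spectrum of $L^u_0$, and they recommended the normalized Laplacians. Theorems 3 and 4 support this advice for $\alpha<1/2$, where $L^r_\alpha$ tolerates rougher boundaries than $L^u_\alpha$. The two thresholds coincide at $\alpha=1/2$. For $\alpha>1/2$ the order is reversed.

Among the Laplacians with parameter $\alpha\in[0,1]$, exactly three converge on all Hölder domains: $L^r_0$, $L^s_0$ and $L^u_1$. For every other member of the family, $\gamma^*\to1$ as $d\to\infty$. In high dimension these can fail on boundaries only slightly rougher than Lipschitz.

The Laplacians $L^r_{1/2}$, $L^u_{1/2}$ and $L^{ds}$ all target the same operator, $-p^{-1}\operatorname{div}(p\nabla)$. The first two have threshold $(d-1)/(d+5)$, whereas $L^{ds}$ has none.

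Our results do not decide the case $\gamma=\gamma^*>0$, and they give no rate of convergence.

### 5.2 Limit of Regularized Least Squares

Zhou and Belkin (2011) expected eigenvectors and regularized solutions to behave alike at the boundary. On rough domains they do not, because regularization has no threshold.

Call $\Omega$ *admissible* if $\partial\Omega$ has volume zero and restrictions of smooth functions are dense in $H^1(\Omega)$. Every domain with continuous boundary is admissible, including $\Omega_\gamma$. Some condition of this kind is needed, since a disk and a slit disk produce the same samples.

**Theorem 5.** *Let $\Omega$ be admissible and $n\varepsilon^d/\log n\to\infty$. Let $y\in C(\overline\Omega)$ and $\tau>0$. For each of the Laplacians above, almost surely, the minimizer $u_n$ of*
$$F_n(u)=\|u-y\|_n^2+\tau E_n(u)$$
*converges to the minimizer $u^*$ of $F(u)=\|u-y\|^2+\tau\mathcal E(u)$ over $H^1(\Omega)$.*

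**Proof.** Both minimizers are $1$-Lipschitz functions of $y$ in the respective norms, so we may assume that $y$ is smooth. Lemma 2(a) and admissibility give $\limsup F_n(u_n)\le F(u^*)$. Lemma 2(b), with $\chi\uparrow1$, gives $\liminf F_n(u_n)\ge F(u^*)$. For smooth $f$, strong convexity yields
$$\|u_n-f\|_n^2\le F_n(f)-F_n(u_n)\to F(f)-F(u^*).$$
Now let $f\to u^*$ in $H^1(\Omega)$. ∎

Thus, on $\Omega_\gamma$, the same matrix can solve the Neumann problem correctly while its leading eigenvectors say nothing about the interior.

### 5.3 Boundaries That Are Not Graphs

Inequality (6) holds on every domain, so it also applies to fractal boundaries. For $L^u_1$ and $L^{ds}$, it gives convergence under a hypothesis close to discreteness of the Neumann spectrum, which is the case $q=2$ of (b) below. Put
$$V(r)=\inf_{x\in\Omega}\operatorname{vol}(\Omega\cap B(x,r)).$$

**Theorem 6.** *Let $\Omega$ be admissible and $nV(\varepsilon)/\log n\to\infty$.*

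*(a) Suppose that $V(r)\ge cr^d$ for small $r$ and that $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$. Then all the Laplacians above converge to the Neumann Laplacian.*

*(b) Suppose that $W^{1,q}(\Omega)$ embeds compactly in $L^2(\Omega)$ for some $q\in[1,2)$. Then $L^u_1$ and $L^{ds}$ converge to the Neumann Laplacian.*

**Proof.** By Step 5 of Theorem 3, it suffices to prove (5).

Take a maximal $\varepsilon$-separated set $\{x_i\}\subset\Omega$. Put $kB_i=\Omega\cap B(x_i,2k\varepsilon)$ and $\rho_i=\operatorname{vol}(B_i)/\varepsilon^d$. By (S1), $\mu_n(B_i)\asymp\rho_i\varepsilon^d$. Let $\psi_i$ be a partition of unity on $\Omega$, with $\psi_i$ vanishing outside $B_i$ and $|\nabla\psi_i|\le C/\varepsilon$. Define
$$\tilde u=\sum_iu_{3B_i}\psi_i .$$

If $B_j$ meets $B_i$, then $B_i\subset3B_j\subset5B_i$. Hence, by (6),
$$\operatorname{vol}(B_i)\,(u_{3B_j}-u_{5B_i})^2\le C\int_{5B_i}(u-u_{5B_i})^2d\mu_n\le C\rho_i^{-s-\eta}e(5B_i).$$
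It follows that
$$t\int_{B_i}|\nabla\tilde u|^2\le C\rho_i^{-s-\eta}e(5B_i),\qquad\int_{B_i}u^2d\mu_n\le C\int_{B_i}\tilde u^2+C\rho_i^{-s-\eta}e(5B_i). \tag{11}$$
Jensen's inequality also gives $\int_{B_i}\tilde u^2\le C\int_{5B_i}u^2d\mu_n$.

We claim that, with $q=2$ in case (a),
$$\|\nabla\tilde u\|_{L^q}^2\le CE_n(u),\qquad\|u\|_n^2\le C\int_\Omega\tilde u^2+o(1)E_n(u). \tag{12}$$
In case (a), $\rho_i\ge c$. Hence $D\ge c$ on $\Omega$ and $\omega_n\le C\mu_n$, and (12) follows by summing (11).

In case (b), $s=0$ and $\omega_n=\mu_n$. We first bound the volumes from below. Fix $x\in\Omega$ and $r\le1$, and let $V_j$ be the volume of $\Omega\cap B(x,(1+2^{-j})r/2)$. Applying the embedding to radial cutoffs gives
$$V_{j+1}\le C4^jr^{-2}V_j^{2/q}.$$
If $V_0\le c\,r^{2q/(2-q)}$ with $c$ small, this recursion forces $V_j\to0$, which is impossible. Thus $V(r)\ge c\,r^{2q/(2-q)}$. For small $\eta$ we then have $t\max_i\rho_i^{-\eta}\to0$, which gives the second part of (12).

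For the first part, take also $\eta q\le2-q$. By Hölder's inequality and (11),
$$\int_\Omega|\nabla\tilde u|^q\le\Big(\sum_i\rho_i^\eta\int_{B_i}|\nabla\tilde u|^2\Big)^{q/2}\Big(\sum_i\varepsilon^d\rho_i^{1-\eta q/(2-q)}\Big)^{1-q/2}\le CE_n(u)^{q/2}.$$

In both cases, the compact embedding makes the $L^2$ mass near $\partial\Omega$ uniformly small on bounded sets of $W^{1,q}$. So for each $\delta>0$ there is $U\Subset\Omega$ with
$$\int_\Omega\tilde u^2\le\delta\|\nabla\tilde u\|_{L^q}^2+2\int_U\tilde u^2 .$$
If $\chi=1$ near $\overline U$, the last integral is at most $C\int\chi u^2d\omega_n$ for large $n$. Together with (12), this proves (5). ∎

Part (a) covers the Koch snowflake, which is an extension domain (Jones, 1981). It is in the spirit of the compactness theorems of Bourgain, Brezis and Mironescu (2001) and Ponce (2004). Comparing it with Theorem 4 shows that a fractal boundary is not in itself an obstacle. Graph Laplacians fail through parts of the domain that are thin at the scale of the kernel, and the normalization determines how thin those parts may be.

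## References

P. Alonso Ruiz and F. Baudoin (2023). Dirichlet forms on metric measure spaces as Mosco limits of Korevaar–Schoen energies. arXiv:2301.08273.

M. Belkin and P. Niyogi (2003). Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Computation* 15.

M. Belkin, Q. Que, Y. Wang and X. Zhou (2012). Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. arXiv:1211.6727.

J. Bourgain, H. Brezis and P. Mironescu (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*. IOS Press.

L. Bungert and D. Slepčev (2025). Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458.

D. Burago, S. Ivanov and Y. Kurylev (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectral Theory* 4.

J. Calder and N. García Trillos (2022). Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60.

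X. Cheng and B. Landa (2022). Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.

R. Coifman and S. Lafon (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.* 21.

V. Divol (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.

D. E. Edmunds and W. D. Evans (1987). *Spectral Theory and Differential Operators*. Oxford University Press.

N. García Trillos and D. Slepčev (2018). A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45.

G. H. Hardy, J. E. Littlewood and G. Pólya (1952). *Inequalities*, second edition. Cambridge University Press.

M. Hein, J.-Y. Audibert and U. von Luxburg (2007). Graph Laplacians and their convergence on random neighborhood graphs. *J. Mach. Learn. Res.* 8.

P. W. Jones (1981). Quasiconformal mappings and extendability of functions in Sobolev spaces. *Acta Math.* 147.

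J. Lu (2019). Graph approximations to the Laplacian spectra. arXiv:1910.09224.

U. von Luxburg, M. Belkin and O. Bousquet (2008). Consistency of spectral clustering. *Ann. Statist.* 36.

N. Marshall and R. Coifman (2019). Manifold learning with bi-stochastic kernels. *IMA J. Appl. Math.* 84.

S. Pal and D. Tewodrose (2025). Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel. Preprint.

J. W. Peoples and J. Harlim (2021). Spectral convergence of symmetrized graph Laplacian on manifolds with boundary. arXiv:2110.06988.

A. Ponce (2004). An estimate in the spirit of Poincaré's inequality. *J. Eur. Math. Soc.* 6.

A. Singer and H.-T. Wu (2017). Spectral convergence of the connection Laplacian from random samples. *Information and Inference* 6.

R. Sinkhorn (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.

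R. Vaughn, T. Berry and H. Antil (2019). Diffusion maps for embedded manifolds with boundary with applications to PDEs. arXiv:1912.01391.

C. Wormell and S. Reich (2020). Spectral convergence of diffusion maps: improved error bounds and an alternative normalisation. arXiv:2006.02037.

X. Zhou and M. Belkin (2011). Behavior of graph Laplacians on manifolds with boundary. arXiv:1105.3931.
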